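# Nearly Tight Memory Bounds for Online AUC Maximization with Gaussian Kernels in High Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fourier algorithm of Ding, Liu, Zhao and Hoi for online AUC maximization uses order $T$ random features to obtain $O(\sqrt T)$ regret against Gaussian kernel expansions of bounded $\ell_1$ coefficient norm. We determine, up to logarithms, how far this cost can be reduced. Consider the pairwise hinge loss, sequences fixed in advance, dimension $T^{\Omega(1)}\le d\le T$, and a ball whose diameter is between a large constant and $T$ bandwidths. When computation and read-only random bits are free, $\tilde\Theta(\sqrt{dT})$ bits of memory are necessary and sufficient for $\tilde O(\sqrt T)$ regret. We also find the optimal regret for every smaller memory. The lower bound is unconditional, uses freshly drawn positive–negative pairs, and covers every learner with polynomially bounded scores. The matching algorithm decodes new landmarks from Fourier features and takes time exponential in $d$. Two further bounds show that its ingredients are needed: (i) linear models built from predetermined features and stored instances require $\tilde\Omega(T)$ basis functions; and (ii) for bounded buffers and a diameter of at least $8\sqrt{\ln T}$ bandwidths, the optimal memory of deterministic learners is $\tilde\Theta(d\sqrt T)$.**

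## I. Introduction

The area under the ROC curve (AUC) measures how often a scoring function ranks a positive instance above a negative one. Online AUC maximization learns such a function from a stream, usually by comparing each arrival with a few instances of the other class under the pairwise hinge loss [2].

Kernels provide nonlinear scoring functions, but a kernel model grows with the stream. Ding, Liu, Zhao and Hoi [1] proposed two ways to fix its size. FOAM uses $m$ random Fourier features, and NOAM uses $Q$ stream instances as Nyström landmarks. Their $O(\sqrt T)$ regret bound for FOAM measures the comparator $\sum_i\alpha_i\kappa(x_i,\cdot)$ by $\sum_i|\alpha_i|$. It needs $m$ of order $T$, so the model has as many weights as there are rounds. They suggest that the Nyström approach can manage with a much smaller budget.

We ask how small any learner can be while competing with these comparators. Under the assumptions of Section III-A, which include $d\ge T^{\Omega(1)}$ and unrestricted computation, the optimal regret with $M$ bits against coefficient norm $U$ is
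$$
\tilde\Theta\left(T\min\left\{1,\ \frac U{\sqrt M},\ \frac{U\sqrt d}{M}\right\}\right)
\qquad\text{for }1\le M\le\min\{T,\sqrt{dT}\}. \tag{1}
$$
The Monte Carlo rate $M^{-1/2}$ is therefore optimal until the memory reaches the dimension. Beyond that point the regret decays like $M^{-1}$.

Neither method of [1] can reach the faster rate. We prove that no choice of predetermined features and stored instances does so. It is reached by landmarks that the learner synthesizes, which need not be instances it has seen.

Section II reviews earlier work. Section III gives the model and the algorithm, and Section IV states the bounds. Section V concludes, and the Appendix contains the proofs. The paper is theoretical and reports no experiments.

## II. Related Work

Three lines of work bear on our question.

**AUC Maximization.** Buffer-based online AUC maximization was introduced in [2] and analyzed further in [3]. KOIL [4] kernelizes it with a budget of support vectors, while [1] uses Fourier features [5] and the Nyström method [6]. AlQuabeh et al. [7] treat smooth pairwise losses, with $O(T)$ features in general and $O(\sqrt T\log T)$ for particular kernels.

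**Kernel-based Online Learning.** The pointwise counterparts of FOAM and NOAM appear in [8]. In fixed dimension on a fixed domain, polylogarithmically many Taylor features suffice for Gaussian kernel regression [9], but their number grows rapidly with $d$. Support vectors outside the data go back to reduced-set methods [10] and are used online through merging [11].

Our algorithm borrows several ideas from sketching. Separating a few heavy terms from a small residual, and estimating by medians, are familiar from CountSketch [12]. Decoding mixtures from Fourier moments is the basis of compressive learning [13]. We avoid adaptivity by switching sketches [14] along dyadic blocks [15].

**Lower Bounds.** The closest earlier trade-off is that of Li and Liao [16]. For budgeted learners that store $Q$ examples and compete with a Hilbert ball, the worst-case regret has order $\max\{\sqrt T,T/\sqrt Q\}$. Kamath et al. [17] bound the dimension of randomized feature maps. Cesa-Bianchi et al. [18] bound the number of kernel evaluations, and they also exploit a point where the loss is not differentiable. Dagan et al. [19] prove lower bounds in bits for streaming algorithms that must output a linear predictor. The expression $\sqrt d/\varepsilon$ also occurs for coresets of kernel density estimates [20], where it counts stored points.

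The kernel bounds above restrict the form of the model or the access to the kernel. To our knowledge, (1) is the first characterization, up to logarithms, for arbitrary $M$-bit learners with the Gaussian kernel in high dimension.

## III. Algorithms

### A. Problem Setting

Let $\mathcal X\subset\mathbb R^d$ be the closed ball of diameter $R$ about the origin, and let $\kappa(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. The comparators are
$$
\mathcal F_U=\Big\{\sum_i\alpha_i\kappa(c_i,\cdot):\ c_i\in\mathcal X,\ \sum_i|\alpha_i|\le U\Big\}.
$$

A sequence $(x_t,y_t,B_t)_{t\le T}$ is fixed in advance. Here $x_t\in\mathcal X$, $y_t\in\{\pm1\}$, and $B_t\subset\mathcal X$ is a nonempty finite set of instances carrying the opposite label. The learner chooses $f_t:\mathcal X\to\mathbb R$, sees the $t$-th triple, and pays $\mathcal L_t(f_t)$, where
$$
\mathcal L_t(f)=\frac1{|B_t|}\sum_{x'\in B_t}\ell\big(y_t(f(x_t)-f(x'))\big).
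$$
Its *regret* is $\mathbb E\sum_t\mathcal L_t(f_t)-\inf_{f\in\mathcal F_U}\sum_t\mathcal L_t(f)$.

Taking $B_t$ to be a reservoir buffer gives the loss of [1], so our upper bounds apply to that loss. The storage of the buffer itself is not counted. Our randomized lower bounds use a fresh pair in each round instead, since a learner could reduce its loss on a known reservoir just by fitting the buffered points.

An *$M$-bit learner* keeps $M$ bits between rounds. It knows $t$, may read a random string at no cost, and has unrestricted computation. Its model $f_t$ is determined by $t$, its state and the string. In particular, Fourier frequencies are free, both for FOAM and for us.

**Assumption A.** Fix $\nu\in(0,1]$ and put $p=\lceil2/\nu\rceil+1$. The loss is $\ell(z)=(1-z)_+$, the horizon $T$ is sufficiently large in terms of $\nu$, and
$$
d\ge T^\nu,\qquad 2\le U\le T,\qquad 2\sqrt p\le R/\sigma\le T,\qquad |f_t|\le T^3 .
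$$
The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $(\log T)^{C}$, where $C$ depends only on $\nu$.

### B. Delayed Fourier Sketches

Our algorithm, Hybrid Online AUC Maximization (HOAM), holds recent gradients in Fourier sketches and periodically converts them into landmarks.

Write $\delta_x$ for a point mass and $\ell'$ for a subgradient. The gradient of round $t$ is given by
$$
\mu_t=\frac{y_t}{|B_t|}\sum_{x'\in B_t}\ell'\big(y_t(f_t(x_t)-f_t(x'))\big)(\delta_{x_t}-\delta_{x'}),
\qquad g_t=\int\kappa(x,\cdot)\,d\mu_t(x).
$$
For a set $I$ of rounds, let $G_I=\sum_{t\in I}g_t$. A *sketch of $I$ of size $m$* uses fresh frequencies $\xi_1,\dots,\xi_m\sim\mathcal N(0,\sigma^{-2}I_d)$. It stores the numbers $Z_l$ and estimates $G_I$ by $\tilde G_I$, where
$$
Z_l=\sum_{t\in I}\int e^{\mathrm i\xi_l^\top x}d\mu_t(x),
\qquad
\tilde G_I(x)=\frac1m\sum_{l=1}^m\operatorname{Re}\big(Z_le^{-\mathrm i\xi_l^\top x}\big).
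$$

A *block of level $j$* is an interval of rounds $(i2^j,(i+1)2^j]$. Blocks of length $n=2^J$ are called *epochs*. For $0\le j<J$, if $t$ lies in the right half of its block of level $j+1$, let $I_j(t)$ be the left half. Otherwise let $I_j(t)$ be empty. These sets partition the earlier rounds of the current epoch.

**Algorithm 1: HOAM**

> **Input:** $U$, sketch size $m$, landmark budget $Q$, epoch length $n=2^J$, step size $\eta$.
>
> **Initialize** $h=0$ and $\eta_j=(J+1-j)\eta$.
>
> **For** $t=1,\dots,T$:
> 1. Play $f_t=h-\sum_{j<J}\eta_j\tilde G_{I_j(t)}$, and compute $\mu_t$.
> 2. Add $\mu_t$ to the size-$m$ sketch of each left-half block of level below $J$ that contains $t$.
> 3. Add $\mu_t$ to $\lambda$ independent size-$Q$ sketches of the current epoch.
> 4. If $n$ divides $t$ and $t<T$, set $h\leftarrow\mathbf{UpdateLandmarks}(h)$.
> 5. Discard the sketches that will not be used again.

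The number $\lambda$ is defined below. Longer blocks receive smaller step sizes. This creates a negative term in the regret at every level, which pays for the error of that level's sketches.

### C. Synthesized Landmarks

Fix a $(\sigma/T)$-net $\mathcal C\subset\mathcal X$ with $|\mathcal C|\le(1+RT/\sigma)^d$. Let $\lambda$ be the least odd integer that is at least $\max\{3,\log_2|\mathcal C|\}$. For $\alpha\in\mathbb R^{\mathcal C}$, write $f_\alpha=\sum_c\alpha_c\kappa(c,\cdot)$. Let $\mathcal H$ be the Hilbert space of $\kappa$.

**Algorithm 2: UpdateLandmarks**

> 1. For $c\in\mathcal C$, let $\Gamma(c)$ be the median of the $\lambda$ epoch estimates at $c$.
> 2. Starting at $\alpha=0$, run $Q$ Frank–Wolfe steps, with step sizes $2/(i+2)$ for $i=0,1,\dots$, on
> $$\min_{\|\alpha\|_1\le U}\ \Phi(\alpha),\qquad \Phi(\alpha)=\tfrac12\|f_\alpha-h\|_{\mathcal H}^2+\eta\sum_c\alpha_c\Gamma(c).$$
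> 3. Return $f_\alpha$ for the iterate with the smallest gap $\max_{\|\alpha'\|_1\le U}\nabla\Phi(\alpha)^\top(\alpha-\alpha')$.

The returned model is specified by a list of at most $Q$ signed points of $\mathcal C$. Searching the net takes time exponential in $d$.

## IV. Theoretical Analyses

### A. Regret Bound for HOAM

**Theorem 1.** Let $\ell$ be convex and 1-Lipschitz, let $R\le\sigma T$, and let $2\le m,Q\le T$ with $m$ a power of two. For suitable $\eta$, the following hold in every dimension and on every sequence fixed in advance.

(a) With $n=m$, HOAM uses $O((m+dQ)\log^2T)$ bits and has regret
$$
O\left(U\sqrt{\log T}\left(\sqrt T+\frac T{\sqrt{mQ}}\right)\right).
$$

(b) With $T\le n<2T$ and steps 3 and 4 omitted, it uses $O(m\log^2T)$ bits and has regret $O(U\sqrt{T\log T}+UT/\sqrt m)$.

**Remark.** Part (a) gives regret $\tilde O(U\sqrt T)$ once $mQ\ge T$. Under this constraint, $m+dQ$ is smallest at $m\approx\sqrt{dT}$ and $Q\approx\sqrt{T/d}$, provided $d\le T$. The choice $m\approx Q\approx\sqrt T$ gives a model with $\tilde O(\sqrt T)$ basis functions in any dimension.

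### B. Lower Bound for Arbitrary Learners

In all our lower bounds, the centers of the comparator are among $x_1,\dots,x_T$, as they are in [1].

**Theorem 2.** Under Assumption A, let $1\le M\le T$. For every $M$-bit learner there is a sequence with $|B_t|=1$ on which its regret is
$$
\tilde\Omega\left(T\min\left\{1,\ \frac U{\sqrt M},\ \frac{U\sqrt d}M\right\}\right).
$$
For $M\le\min\{T,\sqrt{dT}\}$, this is the optimal worst-case regret up to logarithmic factors.

**Remark.** For constant $U$ and $T^\nu\le d\le T$, the memory needed for $\tilde O(\sqrt T)$ regret is thus $\tilde\Theta(\sqrt{dT})$ bits. The proof uses only the number of models available in each round, so it also bounds the description length of the model. A model whose basis functions take $O(d\log T)$ bits each, coefficients included, needs $\tilde\Omega(\sqrt{T/d})$ of them. Since $\nu$ is arbitrary, the exponent $1/2$ in the number of such basis functions cannot be lowered uniformly in $d$.

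### C. Lower Bound for Fourier and Nyström Models

**Theorem 3.** Under Assumption A, let $1\le m+Q\le T$. Suppose a learner draws, before seeing the data, function spaces $V_1,\dots,V_T$ of dimension at most $m$. Suppose that it always plays
$$
f_t\in V_t+\operatorname{span}\{\kappa(x,\cdot):x\in S_t\},
$$
where $S_t$ is any set of at most $Q$ previously seen instances. Then, even with unlimited memory, it has regret $\tilde\Omega(T\min\{1,U/\sqrt{m+Q}\})$ on some sequence with $|B_t|=1$.

**Remark.** The models of FOAM, NOAM and KOIL have this form. The set $S_t$ may depend on the labels and change in every round, so no rule for selecting landmarks from the stream avoids the bound. The Fourier part of HOAM also lies in a predetermined space. Its improvement therefore depends on synthesizing the landmarks.

### D. Deterministic Learners

**Theorem 4.** Under Assumption A, suppose also that $R\ge8\sigma\sqrt{\ln T}$, that $|B_t|=O(1)$, and that $1\le M\le d\sqrt T$. The optimal worst-case regret of deterministic $M$-bit learners is $\tilde\Theta(T\min\{1,Ud/M\})$.

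**Remark.** In this setting, for $d\le T$, randomization reduces the memory needed for $\tilde O(\sqrt T)$ regret by a factor $\sqrt d$, up to logarithms. Table I collects the results.

TABLE I: Resources for $\tilde O(\sqrt T)$ regret, for constant $U$ and $T^\nu\le d\le T$, under the assumptions of the cited theorems.

| Learners | Necessary and sufficient | Theorems |
|---|---|---|
| Predetermined features and stored instances | $\tilde\Theta(T)$ basis functions | 1(b), 3 |
| Deterministic | $\tilde\Theta(d\sqrt T)$ bits | 4 |
| Randomized | $\tilde\Theta(\sqrt{dT})$ bits | 1(a), 2 |

## V. Conclusion

For the pairwise hinge loss with fresh pairs in high dimension, the order-$T$ model size in [1] is optimal, up to logarithms, among linear models built from predetermined features and stored instances. Among all learners, the optimal memory is $\tilde\Theta(\sqrt{dT})$ bits, and it is attained by using Fourier features to synthesize landmarks. These results concern memory. They do not give a polynomial-time algorithm, and the lower bounds do not cover $d=T^{o(1)}$.

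## VI. Appendix

### A. Proof of Theorem 1

*Proof.* Norms and inner products in this proof are those of $\mathcal H$. We have $\|g_t\|^2\le2$, because $\|\kappa(x,\cdot)-\kappa(x',\cdot)\|^2\le2$.

Moving the centers of a comparator to $\mathcal C$ changes its values by at most $U/T$ and its total loss by at most $2U$. So fix $f^*=f_{\alpha^*}$ with $\|\alpha^*\|_1\le U$. Pad the last epoch with zero gradients. We first use exact arithmetic.

A sketch of $I$ affects no prediction until $I$ has ended. Its frequencies are therefore independent of $(\mu_t)_{t\in I}$. Conditionally on these measures, each term of $\tilde G_I(x)$ has mean $G_I(x)$ and second moment at most $\mathbb E|Z_l|^2=\|G_I\|^2$. Hence, conditionally and for every fixed $x$,
$$
\mathbb E\big(\tilde G_I(x)-G_I(x)\big)^2\le\|G_I\|^2/m. \tag{2}
$$

Let $h_t$ be the landmark model in round $t$, and put $\bar f_t=h_t-\sum_j\eta_jG_{I_j(t)}$. By convexity,
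$$
\mathcal L_t(f_t)-\mathcal L_t(f^*)\le
\langle g_t,\bar f_t-h_t\rangle+\int(f_t-\bar f_t)\,d\mu_t+\langle g_t,h_t-f^*\rangle .
$$
We bound the sums of the three terms in turn. Let $Y_j$ be the sum of $\|G_I\|^2$ over the blocks of level $j$.

*First term.* For sibling blocks $I,I'$, we have $2\langle G_I,G_{I'}\rangle=\|G_{I\cup I'}\|^2-\|G_I\|^2-\|G_{I'}\|^2$. Thus $\sum_t\langle g_t,G_{I_j(t)}\rangle=(Y_{j+1}-Y_j)/2$. Summing by parts and using $Y_0\le2T$ gives
$$
\sum_t\langle g_t,\bar f_t-h_t\rangle\le\eta(J+2)T-\frac\eta2\sum_{j<J}Y_j-\eta Y_J. \tag{3}
$$

*Second term.* It is at most $|f_t-\bar f_t|(x_t)$ plus the average of $|f_t-\bar f_t|$ over $B_t$. These points are fixed in advance. By (2), its expectation is at most $2\sum_j\eta_j\mathbb E\|G_{I_j(t)}\|/\sqrt m$. For a block $I$ of level $j$,
$$
\frac{2\eta_j\|G_I\|}{\sqrt m}\le\frac{\eta\|G_I\|^2}{2^{j+1}}+\frac{2^{j+1}\eta_j^2}{\eta m}.
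$$
Each such block is used in at most $2^j$ rounds, and $\sum_{j<J}2^j(J+1-j)^2\le11n$. Therefore
$$
\mathbb E\sum_t\int(f_t-\bar f_t)\,d\mu_t\le\frac\eta2\sum_{j<J}\mathbb EY_j+\frac{22\eta Tn}m. \tag{4}
$$

*Third term.* Consider an epoch with total gradient $G$, after which $h$ is replaced by $h'=f_\alpha$. Put $\Delta=\max_{c\in\mathcal C}|\Gamma(c)-G(c)|$.

By (2), one epoch sketch errs at $c$ by more than $s\|G\|/\sqrt Q$ with probability at most $s^{-2}$. The median does so with probability at most $(2/s)^\lambda$. A union bound over $\mathcal C$ gives $(4/s)^\lambda$. Integrating over $s$, we obtain, conditionally on the gradients of the epoch,
$$
\mathbb E\Delta\le6\|G\|/\sqrt Q .
$$

Jaggi [21, Theorem 2] shows that among $Q\ge2$ Frank–Wolfe iterates, one has gap at most $6.75\,C_\Phi/(Q+2)$. For our quadratic objective, the curvature constant $C_\Phi$ is the maximum of $\|f_\alpha-f_{\alpha'}\|^2$ over feasible pairs, so $C_\Phi\le4U^2$. Testing the gap at $\alpha^*$ gives
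$$
\langle h'-h,h'-f^*\rangle+\eta\langle G,h'-f^*\rangle\le\frac{27U^2}Q+2\eta U\Delta .
$$
We combine this with
$$
\begin{aligned}
2\langle h-h',h'-f^*\rangle&=\|h-f^*\|^2-\|h'-f^*\|^2-\|h-h'\|^2,\\
2\eta\langle G,h-h'\rangle&\le\eta^2\|G\|^2+\|h-h'\|^2,\\
12U\|G\|/\sqrt Q&\le\eta\|G\|^2/2+72U^2/(\eta Q).
\end{aligned}
$$
The result is
$$
\mathbb E\langle G,h-f^*\rangle\le\frac{\mathbb E\|h-f^*\|^2-\mathbb E\|h'-f^*\|^2}{2\eta}+\eta\,\mathbb E\|G\|^2+\frac{99U^2}{\eta Q}. \tag{5}
$$
In the last epoch, use $\langle G,h-f^*\rangle\le\|h-f^*\|^2/(2\eta)+\eta\|G\|^2$ instead.

Now sum over the epochs and add (3) and (4). The distances telescope and all the $Y_j$ cancel. Since $\|f^*\|\le U$, the regret is at most
$$
\frac{U^2}{2\eta}+\frac{99U^2}{\eta Q}\left\lfloor\frac{T-1}n\right\rfloor+\eta T\left(J+2+\frac{22n}m\right)+2U. \tag{6}
$$
For (a), take $\eta=U\sqrt{(1/T+1/(mQ))/J}$. For (b), take $\eta=U/\sqrt{T(J+T/m)}$.

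*Memory.* Round every increment of every $Z_l$ to precision $T^{-4}$. For the gradients actually computed, each estimate and each median is then within $O(T^{-3})$ of its unrounded value. Independence is unaffected. Since $\eta=O(U)$, the bound (6) grows by $O(U)$.

At most one sketch per level is kept, so the block sketches take $O(Jm\log T)$ bits. The epoch sketches and landmarks take $O(\lambda Q\log T)$ bits, and $\lambda=O(d\log T)$. □

### B. A Family of Hard Distributions

Theorems 2 and 3 use the same construction. It has a baseline ranker whose margins sit at the corner of the hinge. A score can improve on the baseline only if it is well aligned with a hidden polynomial.

Rescale so that $\sigma=1$. Take $p$ disjoint groups of coordinates, of sizes $b_1,\dots,b_p$, with $D=\prod_jb_j\le T^2$. Set all other coordinates to zero, and define
$$
\Omega=\prod_{j=1}^p\{\pm b_j^{-1/2}\}^{b_j},\qquad
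\phi(x)=x^1\otimes\dots\otimes x^p\in\mathbb R^D .
$$
Here $x^j$ is the part of $x$ in group $j$. Points of $\Omega$ have norm $\sqrt p$, so they lie in $\mathcal X$.

Unless stated otherwise, expectations and $L_q$ norms of functions refer to the uniform measure on $\Omega$. Vectors carry the Euclidean norm. For a function $u$ and a unit vector $\theta$, put
$$
\hat u=\sqrt D\,\mathbb E[u\phi],\qquad P_\theta=\sqrt D\,\langle\theta,\phi\rangle .
$$
Then $\|P_\theta\|_2=1$ and $\mathbb E[P_\theta u]=\langle\theta,\hat u\rangle$. Constant functions have $\hat u=0$.

Set
$$
r=\ln^5T,\qquad\Lambda=e\,r^{p/2},\qquad\delta=2^{-p-1}/\Lambda .
$$
A quantity is *negligible*, written $\mathrm{negl}$, if it tends to zero faster than every power of $1/T$.

A polynomial $P$ of degree $p$ in independent signs satisfies $\|P\|_r\le(r-1)^{p/2}\|P\|_2$ for $r\ge2$ [22, Theorem 9.21]. Markov's inequality gives
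$$
\Pr(|P_\theta|>\Lambda)\le e^{-r}\quad\text{for every unit vector }\theta. \tag{7}
$$
By Cauchy–Schwarz, $\mathbb E[|P_\theta|\mathbf 1_{|P_\theta|>\Lambda}]\le e^{-r/2}$. Define $\psi_\theta=\Lambda^{-1}P_\theta\mathbf 1_{|P_\theta|\le\Lambda}$. For every $u$ with $|u|\le3T^3$, it follows that
$$
\mathbb E[\psi_\theta u]=\langle\theta,\hat u\rangle/\Lambda\pm\mathrm{negl},
\qquad
\|\hat u\|\le\Lambda\|u\|_1+\mathrm{negl}. \tag{8}
$$
The second statement is the first one applied in the direction of $\hat u$.

The function $\psi_\theta$ is odd in $x^1$ and bounded by $1$, so $1-\psi_\theta$ is a probability density on $\Omega$. Draw a pair independently as follows:

- $x^+$ is uniform on $\Omega$ with probability $1/(1+\delta)$, and is the origin otherwise;
- $x^-$ has density $1-\psi_\theta$ on $\Omega$ with probability $1/(1+2\delta)$, and is the origin otherwise.

Write $\mathcal R(f)=\mathbb E\,\ell(f(x^+)-f(x^-))$, and put
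$$
\rho=\frac1{(1+\delta)(1+2\delta)}\ge\frac12,\qquad\mathcal R_0=\rho(1+2\delta+2\delta^2)\le1 .
$$

**Lemma 1.** (a) If $|f|\le T^3$ and
$$
\langle\theta,\hat f\rangle\le\tfrac\delta2\|\hat f\|, \tag{9}
$$
then $\mathcal R(f)\ge\mathcal R_0-\mathrm{negl}$.

(b) Let $c_1,\dots,c_k$ each consist of a unit vector in every group. Suppose that any two of them have disjoint supports in some group, and that $\theta=k^{-1/2}\sum_i\phi(c_i)$. Then some $f^*\in\mathcal F_U$ with at most $k2^p+1$ centers satisfies
$$
\mathcal R(f^*)\le\mathcal R_0-\tilde\Omega\big(\min\{1,U/\sqrt{kD}\}\big).
$$

*Proof.* Put $u=f-f(0)-1$ on $\Omega$. Let $x$ be uniform, and let $x'$ independently have density $1-\psi_\theta$. The four kinds of pair give
$$
\mathcal R(f)/\rho=\mathbb E(1-u(x)+u(x'))_++2\delta\,\mathbb E(-u(x))_++\delta\,\mathbb E(2+u(x'))_++2\delta^2 .
$$
Use $z_+=z+(-z)_+$ in the first and third terms, and $2(-z)_+=|z|-z$ in the second. This yields
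$$
(\mathcal R(f)-\mathcal R_0)/\rho=\delta\|u\|_1-(1+\delta)\mathbb E[\psi_\theta u]+E(u), \tag{10}
$$
where
$$
E(u)=\mathbb E(u(x)-u(x')-1)_++\delta\,\mathbb E(-2-u(x'))_+ .
$$
Since $(z-1)_+\le z^2/4$ and the density of $x'$ is at most $2$, we have $0\le E(u)\le2\|u\|_2^2$.

(a) Here $\hat u=\hat f$. By (8) and (9), $\mathbb E[\psi_\theta u]\le\frac\delta2\|u\|_1+\mathrm{negl}$. Substitute this in (10).

(b) For $c\in\{c_1,\dots,c_k\}$, define
$$
H_c=\frac{e^p}{2^p}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\ \kappa\big((s_1c^1,\dots,s_pc^p),\cdot\big).
$$
This expansion has coefficient norm $e^p$ and vanishes at the origin. On $\Omega$ it equals $\prod_j\sinh\langle c^j,x^j\rangle$.

The variables $\langle c^j,x^j\rangle$ are independent and symmetric, lie in $[-1,1]$, and have variances $1/b_j$. On $[-1,1]$ we have $z\sinh z\ge z^2$ and $|\sinh z|\le2|z|$. Hence
$$
\mathbb E[P_{\phi(c)}H_c]\ge D^{-1/2},\qquad\|H_c\|_2\le2^pD^{-1/2}.
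$$
For distinct $c,c'$, a group with disjoint supports shows that $\mathbb E[P_{\phi(c)}H_{c'}]=\mathbb E[H_cH_{c'}]=0$.

Set
$$
\varepsilon=\frac{4^{-p}}8\min\Big\{\frac1\Lambda,\frac U{\sqrt{kD}}\Big\},\qquad
f^*=-\frac{\kappa(0,\cdot)}{1-e^{-p/2}}+\varepsilon\sqrt{D/k}\sum_iH_{c_i}.
$$
The coefficient norm is at most $1.6+U/5\le U$. The first summand is larger by exactly $1$ on $\Omega$ than at the origin, so the corresponding $u$ is the second summand. It satisfies $\langle\theta,\hat u\rangle\ge\varepsilon$ and $\|u\|_2\le2^p\varepsilon$. By (8), the right side of (10) is at most
$$
\delta2^p\varepsilon-\frac\varepsilon\Lambda+2\cdot4^p\varepsilon^2+\mathrm{negl}\le-\frac\varepsilon{4\Lambda}+\mathrm{negl}.
$$
Since $k\le D\le T^2$, the negligible term is of lower order. □

**Reduction to regret.** Choose a random $\theta$ of the form in (b), with $k2^p+1\le\lfloor T/2\rfloor$. In each of the first $\lceil T/2\rceil$ rounds, draw a fresh pair and present $(x^+,+1,\{x^-\})$. In the remaining rounds, present $(c,+1,\{c\})$, cycling through the centers $c$ of $f^*$. These last rounds cost every function exactly $1$, and they place the centers in the stream.

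Suppose that each $f_t$ with $t\le\lceil T/2\rceil$ satisfies (9) except with negligible probability. Its pair is fresh, so its expected loss is $\mathbb E\mathcal R(f_t)\ge\mathcal R_0-\mathrm{negl}$. The regret, averaged over the sequence, is then
$$
\tilde\Omega\big(T\min\{1,U/\sqrt{kD}\}\big). \tag{11}
$$
Some fixed sequence gives at least this regret.

### C. Proof of Theorem 2

*Proof.* Set
$$
D_0=\lceil8(M+r)/\delta^2\rceil,\qquad
b=\min\{D_0,\lfloor d/2\rfloor\},\qquad
a=\lceil(D_0/b)^{1/(p-1)}\rceil .
$$
Use $p-1$ groups of size $a$ and one of size $b$, and let $k=a^{p-1}$. Then $D=kb$ lies in $[D_0,2^pD_0]$, and $D_0=\tilde O(M)$. The groups fit in $\mathbb R^d$ because $a=\tilde O(T^{\nu/2})$. Also $k=\tilde O(T^{1-\nu})$, so the centers fit in the stream.

For $i\in[a]^{p-1}$, let $c_i=(e_{i_1},\dots,e_{i_{p-1}},w_i)$. Here the $e_l$ are standard basis vectors, and the $w_i$ are independent and uniform on $\{\pm b^{-1/2}\}^b$. These points satisfy the hypothesis of Lemma 1(b), and $\theta$ is uniform on $\{\pm D^{-1/2}\}^D$.

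Fix the learner's random string. Over all rounds and states, it can play at most $T2^M$ functions, and this list does not depend on $\theta$. By Hoeffding's inequality, each function violates (9) with probability at most $e^{-\delta^2D/8}\le e^{-M-r}$. So all of them satisfy (9) except with probability $Te^{-r}$. The lower bound follows from (11), because
$$
\frac1{\sqrt{kD}}=\frac{\sqrt b}D=\tilde\Omega\Big(\min\Big\{\frac1{\sqrt M},\frac{\sqrt d}M\Big\}\Big).
$$

For the upper bound, let $M\le\min\{T,\sqrt{dT}\}$ and let $C$ be a large constant. The term $U\sqrt T$ is at most both $UT/\sqrt M$ and $UT\sqrt d/M$.

- If $M\ge Cd\log^2T$, apply Theorem 1(a) with $m\asymp M/\log^2T$ and $Q\asymp M/(d\log^2T)$. The regret is $\tilde O(UT\sqrt d/M)$, and $\sqrt d/M\le1/\sqrt M$.
- If $C\log^2T\le M<Cd\log^2T$, apply Theorem 1(b). The regret is $\tilde O(UT/\sqrt M)$, and $1/\sqrt M=\tilde O(\sqrt d/M)$.
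- Playing $f_t=0$ has regret at most $T$. This covers smaller $M$ and the first term of the minimum.

In each case $|f_t|=O(UT\log T)$, so the score bound in Assumption A holds. □

### D. Proof of Theorem 3

*Proof.* Use $p$ groups of size $\lceil D_0^{1/p}\rceil$, where $D_0=36\Lambda^2(m+Q)/\delta^2$. They fit in $\mathbb R^d$, and $D=\tilde O(m+Q)$. With $\tau=\Lambda/\sqrt D$, we have $\tau\sqrt{m+Q}\le\delta/6$.

Take $k=1$ and $\theta=\phi(c)$, with $c$ uniform on $\Omega$. By (11), it suffices to verify (9) for each fixed $t\le\lceil T/2\rceil$, except with negligible probability.

Condition on $V_t$, and put $W=\{\hat f:f\in V_t\}$, so that $\dim W\le m$. Applying (7) to an orthonormal basis of $W$ shows that $\|\operatorname{Proj}_W\theta\|\le\tau\sqrt m$, except with negligible probability.

Now condition also on $c$ and on which earlier instances are the origin. List the other earlier instances as $z_1,z_2,\dots$. There are at most $2T$ of them, and they are independent with densities at most $2$. By (7), for every fixed $w$,
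$$
\Pr\big(|\langle\phi(z_j),w\rangle|>\tau\|w\|\big)\le2e^{-r}. \tag{12}
$$
Let $v_j=\operatorname{Proj}_{W^\perp}\phi(z_j)$. Apply (12) to an orthonormal basis of $W$ and to $\operatorname{Proj}_{W^\perp}\theta$. Except with negligible probability, every $j$ satisfies
$$
\tfrac12\le\|v_j\|^2\le1,\qquad|\langle\theta,v_j\rangle|\le\tau .
$$

We claim that, again except with negligible probability,
$$
\Big\|\sum_j\beta_jv_j\Big\|\ge\tfrac12\|\beta\|
\quad\text{for all }\beta\text{ with at most }Q\text{ nonzero entries}. \tag{13}
$$

Assume this for the moment. The kernel factors over coordinates, so the transform of $\kappa(z_j,\cdot)$ is a multiple of $\phi(z_j)$. The function $\kappa(0,\cdot)$ is constant on $\Omega$. Hence $\hat f_t=w+\sum_j\beta_jv_j$, where $w\in W$ and $\beta$ has at most $Q$ nonzero entries. The two parts are orthogonal, so
$$
\langle\theta,\hat f_t\rangle\le\tau\sqrt m\,\|w\|+\tau\sqrt Q\,\|\beta\|
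\le3\tau\sqrt{m+Q}\,\|\hat f_t\|\le\tfrac\delta2\|\hat f_t\| .
$$
This is (9).

It remains to prove (13), for which we may assume $Q\ge1$. We first treat coefficients $\pm1$, following the flat-vector method of [23]. For a nonempty set $I$ of indices with attached signs, write $v_I=\sum_{i\in I}\pm v_i$. Call $j\notin I$ *exceptional for $I$* if $|\langle v_j,v_I\rangle|>\tau\|v_I\|$.

Put $K=\ln^3T$. Since $v_I\in W^\perp$, we have $\langle v_j,v_I\rangle=\langle\phi(z_j),v_I\rangle$. Condition on the instances in $I$ and use (12). The probability that some signed set $I$ has at least $|I|/K$ exceptional indices is at most
$$
\sum_{s\ge1}(4T)^s(4Te^{-r})^{\lceil s/K\rceil}.
$$
This is negligible because $r/K=\ln^2T$. Assume from now on that there is no such set.

Let $\omega\ge0$ be the least number such that $|\langle v_I,v_{I'}\rangle|\le\omega\sqrt{|I||I'|}$ for all disjoint signed sets of size at most $Q$. If $I$ is split uniformly at random into $I_1$ and $I_2$, the off-diagonal part of $\|v_I\|^2$ equals $4\mathbb E\langle v_{I_1},v_{I_2}\rangle$. Therefore
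$$
\|v_I\|^2\le(1+2\omega)|I|\qquad\text{for }|I|\le Q .
$$

Take disjoint signed sets with $|I|\le|I'|\le Q$. At most $|I'|/K$ indices of $I'$ are exceptional for $I$. Separating them from the others gives
$$
|\langle v_I,v_{I'}\rangle|\le\sqrt{(1+2\omega)|I|}\,\Big(\tau|I'|+\sqrt{(1+2\omega)|I'|/K}\Big).
$$
Thus $\omega\le(1+2\omega)(\tau\sqrt Q+K^{-1/2})$. Since $\tau\sqrt Q\le\delta\le1/r$, it follows that $\omega=O(\ln^{-3/2}T)$.

Finally, let $\beta$ have sorted magnitudes $\beta^*_1\ge\dots\ge\beta^*_Q\ge\beta^*_{Q+1}=0$. It is the sum over $i$ of the signed indicator of its $i$ largest entries, weighted by $\beta_i^*-\beta^*_{i+1}$. Moreover,
$$
\sum_i(\beta^*_i-\beta^*_{i+1})\sqrt i\le\sum_i\frac{\beta^*_i}{\sqrt i}\le\|\beta\|\sqrt{1+\ln Q}.
$$
So if $\beta',\beta''$ have disjoint supports of size at most $Q$, then
$$
\Big|\Big\langle\sum_j\beta'_jv_j,\sum_j\beta''_jv_j\Big\rangle\Big|\le\omega(1+\ln Q)\|\beta'\|\|\beta''\| .
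$$
Another random split bounds the off-diagonal part of $\|\sum_j\beta_jv_j\|^2$ in absolute value by $2\omega(1+\ln Q)\|\beta\|^2\le\|\beta\|^2/4$. The diagonal part is at least $\|\beta\|^2/2$. This proves (13). □

### E. Proof of Theorem 4

*Proof.* For the upper bound, run HOAM with $n=Q$ a power of two. In place of the sketches, store the current epoch's measures $\mu_t$, with their points rounded to a $\sigma T^{-4}$-net. Since $|B_t|=O(1)$, this takes $O(Qd\log T)$ bits. It evaluates every $G_I$ to within $O(T^{-3})$ and uses no randomness.

The bound (6) then holds without the term $22n/m$, up to an additive $O(U)$. Optimizing $\eta$ gives regret $\tilde O(U\sqrt T+UT/Q)$. Take $Q\asymp M/(d\log T)$, and note that $\sqrt T\le Td/M$. Play zero instead if this would make $Q<2$ or the bound larger than $T$.

For the lower bound, a volume argument gives a set $N\subset\mathcal X$ of $2^d$ points at mutual distances at least $R/4$. The kernel between distinct points of $N$ is at most $T^{-2}$. Put
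$$
k=\lceil2M/d\rceil+1=O(\sqrt T),\qquad\beta=\min\{U/k,1/2\}.
$$
For each $k$-subset $A\subset N$, let $f_A=\beta\sum_{c\in A}\kappa(c,\cdot)\in\mathcal F_U$. On $N$, this function is within $\beta/8$ of $\beta\mathbf 1_A$.

Define the seminorm $\operatorname{osc}(f)=\max_Nf-\min_Nf$. Distinct $A,A'$ satisfy $\operatorname{osc}(f_A-f_{A'})>\beta$. Hence any function $f$ has $\operatorname{osc}(f-f_A)\le\beta/2$ for at most one $A$.

The learner can play at most $T2^M$ functions, whereas
$$
\binom{2^d}k\ge2^{kd/2}\ge2^{M+d/2}>T2^M .
$$
So there is a set $A$ with $\operatorname{osc}(f-f_A)>\beta/2$ for every function $f$ that the learner can play.

In each of the first $\lceil T/2\rceil$ rounds, present $(x,+1,\{x'\})$, where $x,x'\in N$ satisfy
$$
f_t(x)-f_t(x')\le f_A(x)-f_A(x')-\beta/2 .
$$
Since $f_A(x)-f_A(x')\le1$, the learner pays at least $\beta/2$ more than $f_A$. Fill the remaining rounds with $(c,+1,\{c\})$ for $c\in A$. The learner is deterministic, so the whole sequence can be fixed in advance. Its regret is at least $\beta T/4=\Omega(T\min\{1,Ud/M\})$. □
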